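# Towards the Limits of the Resistance of Convolutional Watermarks to Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which changes fine-tuning can make to a convolutional filter whose input passes through a low-pass filter. Tang et al. (2025) proved that certain frequency components of the filter are invariant under gradient descent when the input is spatially constant. We handle every low-pass filter with a monotone frequency response. Specifically, we define a difference transform of the convolutional filter, and prove that in its coordinates the set of reachable changes is an explicit box, up to a factor depending only on the kernel size. This gives all exact invariants, the exact worst-case drift of the other coordinates, and the number of bits that any watermark in the filter can carry. For $3\times3$ kernels, $M\times M$ features and a fixed bandwidth, the best coordinate drifts at the optimal order $M^{-4}$, whereas every frequency component drifts at order at least $M^{-2}$. We also prove matching upper and lower bounds for Adam.

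## 1 Introduction

A watermark in the parameters of a deep neural network (DNN) lets the owner recognize a stolen copy. Stolen networks are often fine-tuned, so the watermark should be stored in a quantity that fine-tuning cannot easily move.

Tang et al. (2025) found such quantities in convolutional layers. They proved that if the input contains only the zero frequency, then gradient descent preserves specific frequency components of the filter. Their watermark module, however, keeps all frequencies $|u|,|v|\le r$, with $r=1$ by default. For $r\in\{1,2\}$ they state that the components are approximately preserved, without a proof or an error bound. Adaptive optimizers are not analyzed.

This leaves three questions. What is exactly invariant when the input is not constant? When nothing is, how stable can a watermark be? What happens under Adam?

We answer these questions by describing the whole set of changes that fine-tuning can produce. We extract $K^2$ *difference components* $\mathcal D_{ab}(\mathbf W)$, $0\le a,b<K$, from a $K\times K$ filter $\mathbf W$. *Fine-tuning moves each component at no more than an explicit rate, and it can move all components independently at a constant fraction of these rates.* For $M\times M$ features and bandwidth $r$, the rates have the following orders.

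| Optimizer | Worst-case rate of $\mathcal D_{ab}$ |
|---|---|
| Gradient descent, $\max(a,b)>2r$ | exactly $0$ |
| Gradient descent, $\max(a,b)\le 2r$ | $(r/M)^{a+b}$ |
| Adam, with a condition number at most $\kappa$, where $\kappa\ge2$ | $\min(1,\kappa r/M)^{a+b}$ |

Our contributions are as follows. (1) We characterize the reachable changes under gradient descent for every monotone low-pass filter, including filters that discard no frequency. The invariance result of Tang et al. is contained in the case $r=0$. (2) We prove a corresponding two-sided theorem for Adam. (3) We derive a detection guarantee, the capacity of arbitrary linear or nonlinear watermarks in the filter, and a bound on the cost of overwriting.

## 2 Related Work

Watermarks have been embedded in the weights (Uchida et al., 2017) and in the predictions on a trigger set (Adi et al., 2018). Their resistance to fine-tuning is usually measured by experiment. For example, Brown et al. (2026) chose a watermark orthogonal to the gradient on one batch. Bansal et al. (2022) and Ren et al. (2023) certified watermarks against parameter changes of bounded norm. The closest work is Tang et al. (2025), whose module and setting we adopt.

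Invariants of training have also been studied as conservation laws. Marcotte et al. (2023) developed a method to classify them for gradient flow. Yi and You (2026) gave complete lists for finite steps and momentum in several architectures. It is well known that the gradient of a layer lies in the span of its input patches (see, *e.g.*, Saha et al., 2021), and that adaptive methods can leave this span (Wilson et al., 2017). Our list of *exact* invariants is an explicit evaluation of this span principle. Chowers and Weiss (2023) related the speed of filter learning to the principal components of the patches in a linear model.

Several of our tools come from approximation theory. The difference transform uses annihilating filters in the sense of Prony (see Vetterli et al., 2002). Graded powers of a small parameter are known to govern the singular values of clustered Vandermonde matrices and flat kernel matrices (Batenkov et al., 2021; Barthelmé and Usevich, 2021; Diab and Batenkov, 2024). Our lower bound for Adam adapts the difference-quotient argument of Leshno et al. (1993).

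In contrast to lists of exact invariants, we bound the reachable set from both sides. A single basis works for all monotone low-pass filters, with constants independent of the bandwidth, the feature size and the number of channels. To the best of our knowledge, this description and the bounds for Adam are new.

## 3 Method

### 3.1 Preliminaries: fine-tuning behind a low-pass filter

In this subsection, we fix the setting. Let $\mathbf W\in\mathbb R^{C\times K\times K}$ and $\mathbf X\in\mathbb R^{C\times M\times N}$, where $2\le K\le\min(M,N)$. We write $\mathbf W_{ts}\in\mathbb R^C$ for the weights at the tap $(t,s)$, $0\le t,s<K$, and $\|\cdot\|$ for the Euclidean norm of an array. Frequencies of the discrete Fourier transform (DFT) are represented by integers with $|u|\le M/2$ and $|v|\le N/2$.

**Low-pass filters.** A *low-pass filter* multiplies the DFT of every channel by numbers $\Lambda(u,v)\in[0,1]$ that depend only on $|u|,|v|$ and are non-increasing in each. The ideal filter $\Lambda_r$ is the indicator of $|u|,|v|\le r$, for an integer $0\le r\le\min(M,N)/2$. Apart from a bias, which plays no role, the output is the circular convolution $Y=\mathbf W\otimes\Lambda(\mathbf X)$, *i.e.*,
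$$Y_{mn}=\sum_{t,s}\mathbf W_{ts}\cdot\Lambda(\mathbf X)_{m+t,n+s}.$$

The loss is arbitrary, provided that it depends on $\mathbf W$ only through the outputs. For a batch of inputs $\mathbf X_i$, let $E_i=\partial\mathit{Loss}/\partial Y_i$. The gradient with respect to $\mathbf W$ is
$$\mathbf G_{ts}=\sum_i\sum_{m,n}(E_i)_{mn}\,\Lambda(\mathbf X_i)_{m+t,n+s}.\tag{1}$$

**Gradient-type fine-tuning.** We call fine-tuning *gradient-type* if its result has the form
$$\mathbf W'=\nu\mathbf W+\mathbf Z,\qquad \mathbf Z=-\sum_k\eta_k\mathbf G_k,$$
where $\mathbf G_k$ is the gradient at step $k$ and the scalars $\nu,\eta_k$ may depend on the trajectory. This covers stochastic gradient descent with momentum, norm clipping and weight decay. Without weight decay, $\nu=1$. We call $\mathbf Z$ the *change*, and define the *budget* as
$$B=\sum_k|\eta_k|\sum_i\|E_{k,i}\|\,\|\mathbf X_{k,i}\|.$$
Inputs may vary arbitrarily between steps, so the other layers may be trained as well.

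**Frequency components.** The frequency component of the filter at $(u,v)$ is $\mathcal T_{uv}(\mathbf W)=\sum_{t,s}\mathbf W_{ts}e^{2\pi\mathrm i(ut/M+vs/N)}$ (Tang et al., 2023). The following is the result that we improve.

**Theorem 3.1** (**Invariance for constant inputs**, Tang et al., 2025, Corollary 3.3)**.** *Let $\Lambda=\Lambda_0$. If $u=jM/K$ or $v=jN/K$ for some $j\in\{1,\dots,K-1\}$, then gradient descent does not change $\mathcal T_{uv}(\mathbf W)$.*

Their watermark consists of the components at the frequencies in a set $S'$, obtained by rounding these frequencies to integers.

### 3.2 Reachable changes of the convolutional filter

In this subsection, we introduce the difference transform and state the two main theorems.

**Difference components.** Let $\sigma_j=2\sin(\pi j/M)$. Define real monic polynomials $P_a^M$ of degree $a$ by $P^M_0=1$ and, for $k\ge0$,
$$P^M_{2k+1}(z)=(z-1)\prod_{j=1}^{k}\big((z-1)^2+\sigma_j^2z\big),\qquad P^M_{2k+2}(z)=(z-1)P^M_{2k+1}(z).$$
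The $j$-th quadratic factor has the roots $e^{\pm2\pi\mathrm ij/M}$. For $0\le a,b<K$, let $h^{ab}_{ts}$ be the coefficient of $z^ty^s$ in $P_a^M(z)P_b^N(y)$, and set
$$\mathcal D_{ab}(\mathbf W)=\sum_{t,s}h^{ab}_{ts}\mathbf W_{ts}\in\mathbb R^C .$$
The transform $\mathcal D=(\mathcal D_{ab})$ is triangular with unit diagonal, and its entries are bounded in terms of $K$. Hence the norms of $\mathcal D$ and $\mathcal D^{-1}$ are bounded in terms of $K$. For $K=3$, the components are ordinary finite differences, *e.g.*, $h^{22}=(1,-2,1)^\top(1,-2,1)$.

Let $\phi_a^M(u)=|P_a^M(e^{2\pi\mathrm iu/M})|$, and define the *drift rate*
$$\gamma_{ab}=\max_{u,v}\ \Lambda(u,v)\,\phi^M_a(u)\,\phi^N_b(v).\tag{2}$$

**Theorem 3.2** (**Reachable changes under gradient-type fine-tuning**, proven in Appendix A.1)**.** *Let $\Lambda$ be any low-pass filter.*

*(i) Every gradient-type fine-tuning with budget $B$ satisfies*
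$$\forall a,b,\qquad\|\mathcal D_{ab}(\mathbf Z)\|\le\gamma_{ab}B.$$
*For each $(a,b)$, equality is attained.*

*(ii) Conversely, let $c_K=K^{-4}86^{-2(K-1)}$, and let $\mathbf Z$ be any tensor with*
$$\forall a,b,\qquad\|\mathcal D_{ab}(\mathbf Z)\|\le c_K\gamma_{ab}B.$$
*Then, from any initial filter, $\mathbf Z$ is produced by a plain gradient step on a least-squares loss with budget at most $B$. If $K=3$ and $\Lambda$ is supported on $|u|\le M/4$, $|v|\le N/4$, then $c_K$ can be replaced by $1/39$.*

In all converse statements, the attacker chooses the inputs and the targets of the layer. This matches the generality of Theorem 3.1, which allows any data and any loss. A particular backbone and dataset may reach fewer changes.

**Corollary 3.3** (**All exact invariants**, proven in Appendix A.2)**.** *We have $\gamma_{ab}=0$ if and only if $\Lambda(\lceil a/2\rceil,\lceil b/2\rceil)=0$. An arbitrary function of $\mathbf W$ is preserved by all plain gradient steps if and only if it depends only on the components with $\gamma_{ab}=0$.*

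*For $\Lambda=\Lambda_r$, these are the components with $\max(a,b)>2r$, which give*
$$C\big(K^2-\min(K,2r+1)^2\big)$$
*independent real invariants. For $a,b\le2r$, with the convention $0^0=1$,*
$$\Big(\frac{4r}{KM}\Big)^a\Big(\frac{4r}{KN}\Big)^b\le\gamma_{ab}\le\Big(\frac{2\pi r}{M}\Big)^a\Big(\frac{2\pi r}{N}\Big)^b.\tag{3}$$

For $r=0$, the invariants span all linear functionals that vanish on spatially constant filters, so Theorem 3.1 follows. For the default setting $K=3$, $r=1$ of Tang et al., there is no exact invariant. The next proposition quantifies the approximate stability that they stated in their Proposition 3.4.

**Proposition 3.4** (**Drift of the frequency components**, proven in Appendix A.3)**.** *Let $M=N$, $\Lambda=\Lambda_r$ and $1\le r\le M/(2K)$. Let $L_{uv}$ be the supremum of $\|\mathcal T_{uv}(\mathbf Z)\|/B$ over gradient-type fine-tuning. Then $L_{uv}\le\pi K^3(r+\frac12)/M$ on $S'$. On the other hand, for all real $u,v$,*
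$$L_{u0}\ge\frac{K^2r}{2M},\qquad L_{uv}\ge\frac{K^2r^2}{2M^2}.$$

Thus, no frequency component has a rate of smaller order than $(r/M)^2$. In comparison, $\mathcal D_{K-1,K-1}$ has rate $0$ if $K>2r+1$, and a rate of order $(r/M)^{2K-2}$ otherwise. The latter order is optimal, because the box in Theorem 3.2(ii) then contains a ball whose radius has order $(r/M)^{2K-2}B$.

**Towards Adam.** Fix $\beta_1\ge0$, $\beta_1^2<\beta_2<1$ and $\epsilon>0$. A run of Adam (Kingma and Ba, 2015) subtracts $\eta_k\mathbf U_k$ at step $k$, where $\eta_k\ge0$ and, entrywise,
$$\mathbf U_k=\frac{\mathbf m_k}{\sqrt{\mathbf v_k}+\epsilon},\qquad
\mathbf m_k=\sum_{l=1}^k\frac{(1-\beta_1)\beta_1^{k-l}}{1-\beta_1^k}\mathbf G_l,\qquad
\mathbf v_k=\sum_{l=1}^k\frac{(1-\beta_2)\beta_2^{k-l}}{1-\beta_2^k}\mathbf G_l^2 .$$
*Adam fine-tuning* means any finite sequence of such runs. We allow decoupled weight decay, which multiplies the filter by a factor in $(0,1]$ at each step. The change is $\mathbf Z=\mathbf W'-\nu\mathbf W$, where $\nu$ is the product of these factors.

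Let $M=N$ and $\Lambda=\Lambda_r$ with $2r<M$. Then $\Lambda(\mathbf X)$ is a trigonometric polynomial, so Equation (1) defines $\mathbf G_l$, and hence $\mathbf v_k$, at every real position $(x,y)$. We define the *condition number* of step $k$ by
$$\kappa_k^2=\max_c\ \frac{\sup_{x,y\in\mathbb R}\mathbf v_k^{(c)}(x,y)}{\max_{0\le t,s<K}\mathbf v^{(c)}_k(t,s)}.$$
A channel with zero denominator has zero update and is assigned the ratio $1$. The number $\kappa_k$ can be computed during training. It equals $1$ when, in each channel, the mean squared correlation between the error signal and the input peaks at a tap of the kernel.

**Theorem 3.5** (**Reachable changes under Adam**, proven in Appendix A.4)**.** *Let $M=N\ge2K$, $\Lambda=\Lambda_r$ and $2r<M$. There is a constant $A$, depending only on $K,\beta_1,\beta_2$, with the following properties.*

*(i) Every Adam fine-tuning satisfies*
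$$\forall a,b,\qquad\|\mathcal D_{ab}(\mathbf Z)\|_\infty\le A\sum_k\eta_k\min(1,\kappa_kr/M)^{a+b}.$$

*(ii) Conversely, let $r\ge1$, $\kappa\ge2$ and $H>0$. Every tensor $\mathbf Z$ with*
$$\forall a,b,\qquad\|\mathcal D_{ab}(\mathbf Z)\|_\infty\le A^{-1}H\min(1,\kappa r/M)^{a+b}$$
*is produced by an Adam fine-tuning without weight decay, with $\sum_k\eta_k\le H$ and all $\kappa_k\le\kappa$.*

This theorem has three consequences. First, Theorem 3.1 extends to Adam, but for $r\ge1$ Adam has no nonconstant exact invariant. Second, while $\kappa_k$ stays bounded, the difference components retain the full order $(r/M)^{a+b}$ despite Adam's nonlinearity. Third, the dependence on $\kappa_k$ is necessary. If it may be as large as $M/r$, the low-pass filter protects no direction by more than a constant factor.

### 3.3 Using the difference components as the watermark

**Watermark module.** We keep the module of Tang et al., a low-pass filter followed by convolutional filters, and store the watermark in the components with the smallest $\gamma_{ab}$. The results above suggest several designs.

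- With $K=3$ and $\Lambda_1$, the architecture is unchanged, and $\mathcal D_{22}$ has rate $16\sin^2(\pi/M)\sin^2(\pi/N)$.
- With $K=3$, removing the four corner frequencies $(\pm1,\pm1)$ from $\Lambda_1$ makes the four components with $a,b\ge1$ exactly invariant.
- With $K=5$ and $\Lambda_1$, sixteen components are exactly invariant.
- The Gaussian filter $\Lambda(u,v)=e^{-(u^2+v^2)/r^2}$ is invertible, yet $\gamma_{ab}=O_K\big((r/M)^a(r/N)^b\big)$ by Equation (4) in the appendix.

**Capacity.** Because Theorem 3.2 is two-sided, it also limits every other way of storing information in the filter. Fix a host filter $\mathbf W_0$. A *watermark code* is a set of filters within distance $R$ of $\mathbf W_0$, together with an arbitrary decoder. The decoder must identify the filter after any gradient descent with budget at most $B$, followed by any perturbation of norm at most $\delta$, such as rounding.

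**Theorem 3.6** (**Capacity of a filter**, proven in Appendix A.5)**.** *Suppose that $\gamma_{ab}B+\delta>0$ for all $a,b$. The binary logarithm of the largest size of a watermark code is*
$$C\sum_{a,b}\log_2\max\Big(1,\frac{R}{\gamma_{ab}B+\delta}\Big)+O_K(C).$$
*This value is achieved by coding each difference component separately.*

For example, if $K=3$, $\Lambda=\Lambda_1$, $M=N$, $R=B$ and $\delta=0$, then the capacity is $18C\log_2M+O(C)$ bits.

### 3.4 Detecting the watermark

The transform $\mathcal D$ is linear and acts on each filter separately. It is therefore equivariant to weight scaling and to permutations of the filters, so the cosine test of Tang et al. applies to it directly.

Suppose that $\nu>0$ and $\gamma_{ab}B<\nu\|\mathcal D_{ab}(\mathbf W)\|$. By Theorem 3.2(i), $\mathcal D_{ab}(\mathbf W')$ lies in the ball of radius $\gamma_{ab}B$ around $\nu\mathcal D_{ab}(\mathbf W)$. Hence
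$$\cos\big(\mathcal D_{ab}(\mathbf W),\mathcal D_{ab}(\mathbf W')\big)\ge\sqrt{1-\frac{\gamma_{ab}^2B^2}{\nu^2\|\mathcal D_{ab}(\mathbf W)\|^2}}.$$
In particular, their threshold $0.995$ is met whenever $\gamma_{ab}B\le0.099\,\nu\|\mathcal D_{ab}(\mathbf W)\|$.

### 3.5 Limits towards the overwriting attack

The same rates control the effect of editing the weights directly.

**Proposition 3.7** (**Cost of overwriting**, proven in Appendix A.6)**.** *Let $J$ be a set of index pairs, and let $\mathbf y_{ab}\in\mathbb R^C$ for $(a,b)\in J$. There is a tensor $\mathbf Z$ with $\mathcal D_{ab}(\mathbf Z)=\mathbf y_{ab}$ on $J$ such that, for all $\mathbf X$,*
$$\|\mathbf Z\otimes\Lambda(\mathbf X)\|\le O_K(1)\cdot\max_J\gamma_{ab}\cdot\max_J\|\mathbf y_{ab}\|\cdot\|\mathbf X\|.$$

Thus, the owner can write any message into the exact invariants without changing the network's function. An attacker who knows the scheme can erase the message in the same way, whatever loss was used for training. This also applies to the invariants in Theorem 3.1. Our guarantees concern fine-tuning, and do not extend to such edits.

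### 3.6 Comparing the robustness of the watermarks

Table 1 lists worst-case drifts computed from the exact formula in Lemma A.1(iii). They are not experimental measurements. For a fair comparison, each component is divided by the norm of its coefficient matrix.

**Table 1.** Worst-case drift per unit budget for $K=3$, $\Lambda=\Lambda_1$ and $M=N$.

| $M$ | A single weight | $\mathcal T_{M/3,\,0}$ | $\mathcal T_{M/3,\,M/3}$ | $\mathcal D_{22}$ |
|---|---|---|---|---|
| 9 | 1 | 1.11 | 0.431 | $3.65\times10^{-2}$ |
| 30 | 1 | 0.360 | 0.0434 | $3.18\times10^{-4}$ |
| 60 | 1 | 0.181 | 0.0109 | $2.00\times10^{-5}$ |

## 4 Conclusion

We have characterized, up to constant factors, the changes that gradient-type methods and Adam can make to a convolutional filter behind a low-pass filter. In both cases, the reachable set is comparable to a box in the difference components. For gradient-type methods, this determines all exact invariants and the capacity of the filter. The results are worst-case statements about one circularly padded layer. We have not optimized the dependence on $K$ or measured the budgets and condition numbers that arise in practice.

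## 5 Impact Statements

These results may help in verifying the ownership of a model. They also show how the watermark can be moved or erased, which should be considered before treating it as evidence.

## A Proofs of the theoretical results

We begin with a basic estimate and two lemmas. We identify a frequency $(u,v)$ with $\omega=2\pi(u/M,v/N)$.

At $z=e^{2\pi\mathrm iu/M}$, we have $|z-1|=\sigma_{|u|}$ and $|(z-1)^2+\sigma_j^2z|=|\sigma_{|u|}^2-\sigma_j^2|$. The numbers $\sigma_j$ increase on $0\le j\le M/2$. Therefore, for $a<K$,
$$\phi_a^M(u)=0\ \text{ if }2|u|<a,\qquad 0<\phi^M_a(u)\le\sigma_{|u|}^a\le(2\pi|u|/M)^a\ \text{ if }2|u|\ge a.\tag{4}$$

**Lemma A.1.** *(i) Every gradient-type change with budget $B$ has the form*
$$\mathbf Z_{ts}=\sum_\omega\Lambda(\omega)\mathbf a_\omega e^{\mathrm i\omega\cdot(t,s)},\qquad\mathbf a_{-\omega}=\overline{\mathbf a_\omega},\qquad\sum_\omega\|\mathbf a_\omega\|\le B.$$

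*(ii) Every finite sum $\sum_j\Lambda(\omega_j)\mathbf y_j\cos(\omega_j\cdot(t,s)+\varphi_j)$ with $\mathbf y_j\in\mathbb R^C$ is the gradient of a least-squares loss at any given filter. It is also the change produced by a gradient step with budget at most $\sum_j\|\mathbf y_j\|$.*

*(iii) For $h\in\mathbb C^{K\times K}$, let $\hat h(\omega)=\sum_{t,s}h_{ts}e^{\mathrm i\omega\cdot(t,s)}$. The maximum of $\|\sum_{t,s}h_{ts}\mathbf Z_{ts}\|$ over changes with budget at most $B$ is*
$$B\max_\omega\Lambda(\omega)\frac{|\hat h(\omega)|+|\hat h(-\omega)|}{2}.$$

*Proof.* (i) Insert the inverse DFT of $\Lambda(\mathbf X_i)$ into Equation (1). This gives the stated expansion for $\mathbf G$, with coefficients $(MN)^{-1}\sum_i\overline{\mathcal F_{E_i}(\omega)}\mathcal F_{\mathbf X_i}(\omega)$, where $\mathcal F$ denotes the DFT. (This expansion is the spatial form of Theorem 3.2 of Tang et al., 2025.) By Cauchy–Schwarz and Parseval, the norms of the coefficients sum to at most $\sum_i\|E_i\|\|\mathbf X_i\|$. Now sum over the steps.

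(ii) Use one sample for each term, namely
$$\mathbf X_{mn}=\mathbf y\cos(\omega\cdot(m,n)+\varphi),\qquad E_{mn}=\frac{\cos(\omega\cdot(m,n))}{\sum_{m',n'}\cos^2(\omega\cdot(m',n'))}.$$
If $2\omega\not\equiv0$ modulo $2\pi$, both cosine arrays have squared norm $MN/2$. If $2\omega\equiv0$, then $\cos(\omega\cdot(m,n))=\pm1$ and $\mathbf X_{mn}=\mathbf y\cos\varphi\cos(\omega\cdot(m,n))$. In both cases, Equation (1) gives the desired term, and $\|E\|\|\mathbf X\|\le\|\mathbf y\|$.

The loss $\frac12\sum_i\|Y_i-Y_i^*\|^2$ has these error signals if $Y_i^*$ is the current output minus $E_i$. Multiplying each $E_i$ by $-1/\eta$ gives the second claim for the learning rate $\eta$.

(iii) The upper bound follows from (i) and $\|\mathbf a_\omega\|=\|\mathbf a_{-\omega}\|$. For equality, use a single term in (ii) at a maximizing frequency. Choose $\varphi$ so that $e^{\mathrm i\varphi}\hat h(\omega)$ and $e^{-\mathrm i\varphi}\hat h(-\omega)$ have the same argument. ∎

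**Lemma A.2.** *Let $0\le p\le M/2$ be an integer and let $a\le\min(K-1,2p)$. There are integers $u_j\in[-p,p]$ and numbers $\mu_j\in\mathbb C$ such that, with $z_j=e^{2\pi\mathrm iu_j/M}$,*
$$\sum_j\mu_jP^M_{a'}(z_j)=\mathbb 1[a'=a]\quad(0\le a'<K),\qquad\phi_a^M(p)\sum_j|\mu_j|\le A_a,$$
*where $A_a=K\,86^{K-1}$. If $K=3$ and $p\le M/4$, one can take $(A_0,A_1,A_2)=(1,2\sqrt2,1+\sqrt2)$.*

*Proof.* If $p=0$, take $u_0=0$ and $\mu_0=1$. Otherwise, set
$$\sigma=\sigma_p,\qquad n=\min(K-1,2p),\qquad d=\max(1,\lfloor p/n\rfloor).$$
Then $nd\le2p$, $(n+1)d\le M$ and $d\ge p/(2n)$. Take $u_j=-p+jd$ for $0\le j\le n$. The nodes $z_j$ are distinct.

Let $\ell_j(z)=\prod_{i\ne j}(z-z_i)/(z_j-z_i)$, and let $\mu_j$ be the coefficient of $P_a$ when $\ell_j$ is expanded in $P_0,\dots,P_n$. For $a'\le n$, the required identity follows from $P_{a'}=\sum_jP_{a'}(z_j)\ell_j$. For $n<a'<K$, we have $a'>2p$, so $P_{a'}(z_j)=0$ by Equation (4).

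*The denominator of $\ell_j$.* Let $m_{ij}=\min(|i-j|,n+1-|i-j|)$. The circular distance between $u_i$ and $u_j$ is at least $dm_{ij}$. Hence
$$|z_i-z_j|\ge\frac{4dm_{ij}}M\ge\frac{\sigma m_{ij}}{\pi n}.$$
Moreover, $\prod_{i\ne j}m_{ij}=\lfloor n/2\rfloor!\,\lceil n/2\rceil!\ge n!/2^n\ge(n/2e)^n$. So the denominator has modulus at least $(\sigma/2\pi e)^n$.

*The numerator of $\ell_j$.* Define $\|\sum_lc_lP_l\|_*=\sum_l|c_l|\sigma^l$, and let $w=z-1$. We have $wP_0=P_1$ and, for $k\ge1$,
$$wP_{2k-1}=P_{2k},\qquad wP_{2k}=P_{2k+1}-\sigma_k^2(P_{2k}+P_{2k-1}).$$
If $2k<n$, then $\sigma_k\le\sigma\le2$. So, on polynomials of degree less than $n$, multiplication by $w$ has norm at most $4\sigma$. Since $|z_i-1|\le\sigma$, multiplication by $z-z_i$ has norm at most $5\sigma$.

It follows that $|\mu_j|\sigma^a\le\|\ell_j\|_*\le(10\pi e)^n\le86^n$. There are at most $K$ nodes, and $\phi_a^M(p)\le\sigma^a$. This proves the general bound.

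For $K=3$ and $1\le p\le M/4$, use the nodes $u=0,\pm p$ instead. With $w_\pm=e^{\pm2\pi\mathrm ip/M}-1$, the Lagrange polynomials are
$$P_0+P_1+\sigma^{-2}P_2\qquad\text{and}\qquad\frac{P_2-w_\mp P_1}{w_\pm(w_\pm-w_\mp)}.$$
Here $|w_\pm|=\sigma\le\sqrt2$ and $|w_+-w_-|\ge\sqrt2\sigma$. Reading off the coefficients gives the stated values. ∎

### A.1 Proof of Theorem 3.2

*Proof.* We have $|\hat h^{ab}(\pm\omega)|=\phi_a^M(u)\phi^N_b(v)$. So part (i) follows from Lemma A.1(iii).

For part (ii), fix $(a,b)$ with $\gamma_{ab}>0$, and let $(p,p')$ be a maximizer in Equation (2) with $p,p'\ge0$. By Equation (4), $a\le2p$ and $b\le2p'$. Apply Lemma A.2 to $(M,p,a)$ and to $(N,p',b)$, obtaining $(z_j,\mu_j)$ and $(z'_l,\mu'_l)$. Define
$$V^{ab}_{ts}=\operatorname{Re}\sum_{j,l}\mu_j\mu'_l\,z_j^t\,(z_l')^s.$$
The polynomials $P_{a'}$ have real coefficients. Therefore $\mathcal D_{a'b'}(V^{ab})$ equals $1$ if $(a',b')=(a,b)$, and $0$ otherwise.

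The matrix $V^{ab}$ is a sum of cosines with amplitudes $|\mu_j\mu_l'|$. By monotonicity, $\Lambda\ge\Lambda(p,p')>0$ at all their frequencies. By Lemma A.1(ii), for any $\mathbf y\in\mathbb R^C$, the change $\mathbf yV^{ab}$ needs a budget of at most
$$\frac{\|\mathbf y\|}{\Lambda(p,p')}\sum_j|\mu_j|\sum_l|\mu'_l|\le\frac{A_aA_b\|\mathbf y\|}{\gamma_{ab}}.$$

Now let $\mathbf Z$ satisfy the hypothesis. Its components with $\gamma_{ab}=0$ vanish, and $\mathcal D$ is invertible. Hence $\mathbf Z=\sum_{\gamma_{ab}>0}\mathcal D_{ab}(\mathbf Z)V^{ab}$. Putting all samples in one batch produces $\mathbf Z$ with budget at most $c_KB(\sum_aA_a)^2=B$. In the special case with $K=3$, we have $(\sum_aA_a)^2=(2+3\sqrt2)^2<39$. ∎

### A.2 Proof of Corollary 3.3

*Proof.* By Equation (4), $\gamma_{ab}>0$ exactly when $\Lambda(u,v)>0$ for some $|u|\ge\lceil a/2\rceil$ and $|v|\ge\lceil b/2\rceil$. Monotonicity gives the first claim, and the count for $\Lambda_r$ follows.

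Functions of the components with $\gamma_{ab}=0$ are invariant by Theorem 3.2(i). If two filters agree in these components, then Theorem 3.2(ii) with large $B$ joins them by a gradient step. So every invariant takes the same value on both.

The upper bound in Equation (3) follows from Equation (4). For the lower bound, we evaluate Equation (2) at $(r,r)$. If $a\le2r$, every quadratic factor of $P^M_a$ has an index $j<\min(r,K)$, so $r-j\ge r/(j+1)\ge r/K$. Since $r\le M/2$,
$$\sigma_r^2-\sigma_j^2=4\sin\frac{\pi(r+j)}M\sin\frac{\pi(r-j)}M\ge\frac{16(r-j)^2}{M^2}\ge\Big(\frac{4r}{KM}\Big)^2.$$
Together with $\sigma_r\ge4r/M$, this gives $\phi^M_a(r)\ge(4r/KM)^a$. The same argument applies to $\phi_b^N(r)$. ∎

### A.3 Proof of Proposition 3.4

*Proof.* Let $f(x)=|\sum_{t<K}e^{2\pi\mathrm ixt/M}|$. The coefficient matrix $h$ of $\mathcal T_{uv}$ satisfies $|\hat h(u',v')|=f(u+u')f(v+v')$. We apply Lemma A.1(iii).

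The function $f$ is at most $K$, is $(\pi K^2/M)$-Lipschitz, and vanishes at $jM/K$ for $0<j<K$. If $(u,v)\in S'$ and $|u'|,|v'|\le r$, then one of $u+u'$ and $v+v'$ is within $r+\frac12$ of such a zero. This gives the upper bound.

For the lower bounds, note that $f(x)\ge|\sin(\pi Kx/M)|$. By the sine subtraction formula,
$$f(x)+f(x+r)\ge\sin(\pi Kr/M)\ge2Kr/M.$$
So we can choose $u',v'\in\{0,r\}$ such that both factors are at least $Kr/M$. If $v=0$, we take $v'=0$ instead and use $f(0)=K$. ∎

### A.4 Proof of Theorem 3.5

In this subsection, "bounded" means bounded in terms of $K,\beta_1,\beta_2$ only. We treat one channel at a time.

For $Z\in\mathbb R^{K\times K}$, let $\Delta^{ab}Z$ be the forward difference of order $(a,b)$ at the tap $(0,0)$. It corresponds to the polynomial $(z-1)^a(y-1)^b$. For $1/M\le\rho\le1$, define the norm
$$\|Z\|_\rho=\max_{0\le a,b<K}\rho^{-(a+b)}|\Delta^{ab}Z|.$$
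We use two facts about it.

**(F1)** *The norm $\|Z\|_\rho$ is within bounded factors of $\max_{a,b}\rho^{-(a+b)}|\mathcal D_{ab}(Z)|$.* Indeed, all roots of $P^M_a$ lie within $\pi K/M\le\pi K\rho$ of $1$. So $\rho^{-a}P_a^M$ is a monic polynomial in $(z-1)/\rho$ with bounded coefficients. The change of basis is triangular with unit diagonal and bounded entries, so its inverse is bounded too.

**(F2)** *If $Z$ is the restriction to the taps of a smooth function $F$ on $[0,K-1]^2$, then $|\Delta^{ab}Z|\le\sup|\partial_x^a\partial_y^bF|$.* This holds because $\Delta^{ab}Z$ is an average of that derivative.

*Proof of (i).* The change is $-\sum_k\eta_k'\mathbf U_k$ with $0\le\eta'_k\le\eta_k$, so it suffices to bound a single update $U$. Fix a step $k$, and let $\kappa=\kappa_k$.

Let $\alpha_l$ and $\alpha'_l$ be the weights of step $l$ in $\mathbf m_k$ and $\mathbf v_k$, respectively. Define
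$$g(x,y)=\big(\sqrt{\alpha'_l}\,G_l(x,y)\big)_{l\le k},\qquad\zeta=\big(\alpha_l/\sqrt{\alpha_l'}\big)_{l\le k}.$$
Then $U=(\zeta\cdot g)/(\sqrt{V}+\epsilon)$, where $V=\sum_lg_l^2$. Since $\alpha_l\le\beta_1^{k-l}$ and $\alpha'_l\ge(1-\beta_2)\beta_2^{k-l}$, we have
$$\|\zeta\|^2\le\Gamma^2:=\frac1{(1-\beta_2)(1-\beta_1^2/\beta_2)}.$$
In particular, $|U|\le\Gamma$ at real points.

If $r=0$, then $U$ is constant and the claim follows. Assume $r\ge1$, and put $\rho=\min(1,\kappa r/M)$ and $\theta=2\pi r/M$. By (F1), we must show that $\|U\|_\rho$ is bounded.

Let $(t_0,s_0)$ be a tap that maximizes $V$, and let $g_0=g(t_0,s_0)$. If $g_0=0$, then $U$ vanishes on the taps. Otherwise, $\sup_{\mathbb R^2}\|g\|\le\kappa\|g_0\|$.

Bernstein's inequality states that a real trigonometric polynomial $F$ with angular frequencies in $[-\theta,\theta]$ satisfies $\sup|F'|\le\theta\sup|F|$. We apply it to every scalar projection of $g$, and obtain $\|\partial_x^a\partial_y^bg\|\le\theta^{a+b}\kappa\|g_0\|$ on $\mathbb R^2$ for all $a,b\ge0$.

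Let $R=1/(10\kappa\theta)$. For *complex* $x,y$ with $|x-t_0|,|y-s_0|\le R$, the Taylor series gives
$$\|g(x,y)-g_0\|\le(e^{2\theta R}-1)\kappa\|g_0\|\le\tfrac14\|g_0\|.$$
On this polydisc, we therefore have $\big|V-\|g_0\|^2\big|\le\frac9{16}\|g_0\|^2$. So the principal square root of $V$ is holomorphic there, and
$$\operatorname{Re}\sqrt V\ge\sqrt{\operatorname{Re}V}\ge\tfrac{\sqrt7}4\|g_0\|,\qquad|\zeta\cdot g|\le\tfrac54\Gamma\|g_0\|.$$
Thus, $U$ is holomorphic and $|U|\le2\Gamma$ on the polydisc.

If $R\ge2K$, then $\rho=\kappa r/M$. Cauchy's estimates with radius $R/2$ give
$$|\partial_x^a\partial_y^bU|\le2\Gamma\,a!\,b!\,(40\pi\rho)^{a+b}\quad\text{on }[0,K-1]^2,$$
and (F2) applies. If $R<2K$, then $\rho\ge1/(40\pi K)$, and the trivial bound $|\Delta^{ab}U|\le2^{a+b}\Gamma$ suffices. ∎

*Proof of (ii).* Let $\rho=\min(1,\kappa r/M)$. We use Adam's nonlinearity to generate the powers of a slowly varying sinusoid.

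**Step 1: a sinusoid that separates the taps.** Let $p=\min(r,\lfloor M/2K\rfloor)\ge1$, and define
$$q(x)=\frac{\rho M}{4Kp}\sin\Big(\frac{2\pi p}{M}\Big(x-\frac{K-1}2\Big)\Big).$$
Its amplitude is at most $\kappa$, because either $p=r$ or $p\ge M/(4K)$. On $[0,K-1]$, the argument of the sine has modulus at most $\frac\pi2(1-\frac1K)$. Also, $p/M\le\rho$. On this interval, we thus have
$$|q|\le1,\qquad q'\ge\rho/K^2,\qquad|q^{(j)}|\le(2\pi\rho)^j\quad(j\ge1).\tag{5}$$
Let $\mathcal Q$ be the family of functions $Q(x,y)=\lambda q(x)+(1-\lambda)q(y)$, $0\le\lambda\le1$.

**Step 2: runs of length two.** Define
$$\psi(\xi)=\frac{(\beta_1+\xi)/(1+\beta_1)}{1+\sqrt{(\beta_2+\xi^2)/(1+\beta_2)}}.$$
This function is real analytic, bounded on $\mathbb R$ and nonconstant. It is therefore not a polynomial, and each of its derivatives has isolated zeros. Fix $\xi_0$ with $\psi^{(d)}(\xi_0)\ne0$ for $0\le d\le2K-2$.

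Let $Q\in\mathcal Q$ and $0\le\tau\le\tau_0:=\sqrt{\beta_2}/4$. By Lemma A.1(ii), there is a run with gradients
$$G_1=\epsilon,\qquad G_2=\epsilon(\xi_0+\tau Q).$$
Since $2p<M$, the samples used in that lemma give these identities at all real positions. With learning rates $0$ and $\eta$, this run produces the change $-\eta\psi(\xi_0+\tau Q)$. Negating both gradients negates the change.

The first step has condition number $1$. For the second step, note that $|Q|\le\kappa$ on $\mathbb R^2$, and that $\xi\mapsto\sqrt{\beta_2+\xi^2}$ is $1$-Lipschitz and at least $\sqrt{\beta_2}$. So its condition number is at most
$$1+2\tau\kappa/\sqrt{\beta_2}\le1+\kappa/2\le\kappa.$$

Let $\mathcal H\subset\mathbb R^{K\times K}$ be the convex hull of the restrictions to the taps of all the functions $\pm\psi(\xi_0+\tau Q)$. It is compact and symmetric. Every element of $H\mathcal H$ is produced by finitely many of the above runs with total learning rate $H$. We now show that a bounded multiple of $\mathcal H$ contains the unit ball of $\|\cdot\|_\rho$.

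**Step 3: expansion in powers.** Let $\|Z\|_\rho\le1$, and let $e_a(\xi)=\frac1{a!}\prod_{j=0}^{a-1}(\xi-j\rho)$. Newton's forward formula reads
$$Z_{ts}=\sum_{a,b}\rho^{-(a+b)}(\Delta^{ab}Z)\,e_a(\rho t)\,e_b(\rho s).$$

By Equation (5), the function $\tilde q(\xi)=q(\xi/\rho)$ on $[0,\rho(K-1)]$ satisfies $\tilde q'\ge K^{-2}$ and has bounded derivatives up to order $K$. Hence $e_a\circ\tilde q^{-1}$ has bounded derivatives up to order $K$ on the interval $q([0,K-1])\subset[-1,1]$.

Interpolate this function at $q(0),\dots,q(K-1)$. By the mean value theorem for divided differences, the interpolating polynomial $R_a$ has bounded coefficients. It has degree less than $K$, and $R_a(q(t))=e_a(\rho t)$. Therefore, $Z_{ts}$ is a polynomial in $q(t),q(s)$ with bounded coefficients and total degree at most $2K-2$.

For $d\ge1$, the forms $(\lambda x+(1-\lambda)y)^d$ with $\lambda=0,\frac1d,\dots,1$ are a basis of the homogeneous polynomials of degree $d$. On the taps, we thus obtain
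$$Z=\sum_jc_jQ_j^{d_j},\qquad Q_j\in\mathcal Q,\quad d_j\le2K-2,\quad\sum_j|c_j|\le A',\tag{6}$$
where $A'$ is bounded.

**Step 4: approximating the powers.** For $d\le2K-2$, define
$$f_{d,\tau}(\xi)=\frac{\sum_{j=0}^d(-1)^{d-j}\binom dj\psi(\xi_0+j\tau\xi)}{\tau^d\psi^{(d)}(\xi_0)}
=\xi^d\int_{[0,1]^d}\frac{\psi^{(d)}\big(\xi_0+\tau\xi(w_1+\dots+w_d)\big)}{\psi^{(d)}(\xi_0)}\,dw.$$
The integral shows that $f_{d,\tau}\to\xi^d$ in $C^{2K-2}[-1,1]$ as $\tau\to0$. By the chain rule, Equation (5) and (F2), there is a bounded $A''$ such that
$$\|f_{d,\tau}(Q)-Q^d\|_\rho\le A''\|f_{d,\tau}-\xi^d\|_{C^{2K-2}[-1,1]}\quad\text{for all }Q\in\mathcal Q.$$

Fix $\tau\in(0,\tau_0/(2K)]$, depending only on $K,\beta_1,\beta_2$, such that the right side is at most $1/(2A')$ for all $d\le 2K-2$. For this $\tau$, the finite sum defining $f_{d,\tau}$ shows that $f_{d,\tau}(Q)$ lies in a bounded multiple of $\mathcal H$. Replace every power in Equation (6) by its approximation. We obtain $Z'\in A'''\mathcal H$ with $\|Z-Z'\|_\rho\le\frac12$, where $A'''$ is bounded.

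**Step 5: removing the error.** Apply Steps 3 and 4 repeatedly to the rescaled remainder. This gives $Z=\sum_{j\ge0}Z_j$ with $Z_j\in2^{-j}A'''\mathcal H$. Since $\mathcal H$ is closed, convex and contains $0$, we conclude that $Z\in2A'''\mathcal H$. Together with (F1), this proves (ii) for one channel.

For several channels, represent the runs of each channel by a partition of $[0,H]$, with interval lengths equal to the learning rates. Take a common refinement of these partitions. By Lemma A.1(ii), the gradients of different channels can be prescribed independently. Since Adam acts entrywise, one run for each interval of the refinement produces the required change in all channels at once. ∎

### A.5 Proof of Theorem 3.6

*Proof.* We work in the coordinates $\mathcal D$. Let $\mathcal K$ be the set of all total disturbances, *i.e.*, a change with budget at most $B$ plus a perturbation of norm at most $\delta$. Let $\Pi$ be the product of the balls in $\mathbb R^C$ with radii $e_{ab}=\gamma_{ab}B+\delta$.

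By Theorem 3.2 and the bounds on $\mathcal D^{\pm1}$, there are $c,A>0$, depending only on $K$, such that $c\Pi\subset\mathcal K\subset A\Pi$. For the first inclusion, split each component in the proportion $\gamma_{ab}B:\delta$. After adjusting the constants, the set of allowed filters also lies between products of balls with radii $cR$ and $AR$. A decoder exists exactly when the translates of $\mathcal K$ by the codewords are disjoint.

For the lower bound, choose in each ball of radius $cR$ a maximal $3Ae_{ab}$-separated set. By comparing volumes, it has at least $\max(1,cR/(3Ae_{ab}))^C$ points. The product of these sets is a code.

For the upper bound, cover each ball of radius $AR$ by at most $(1+4AR/(ce_{ab}))^C$ balls of radius $ce_{ab}/2$. Two points in the same product of small balls differ by an element of $c\Pi\subset\mathcal K$. Since $0\in\mathcal K$, they cannot both be codewords. Taking logarithms of the two bounds proves the theorem. ∎

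### A.6 Proof of Proposition 3.7

*Proof.* Take $\mathbf Z=\sum_{(a,b)\in J}\mathbf x_{ab}h^{ab}$ with unknown $\mathbf x_{ab}\in\mathbb R^C$. The equations $\mathcal D_{ab}(\mathbf Z)=\mathbf y_{ab}$ form a linear system whose matrix is the Gram matrix of $\{h^{ab}\}_{(a,b)\in J}$. This is a principal submatrix of $\mathcal D\mathcal D^\top$, so its least eigenvalue is bounded below in terms of $K$. Hence the solution satisfies $\|\mathbf x_{ab}\|\le O_K(1)\max_J\|\mathbf y_{ab}\|$.

By the convolution theorem, Parseval's identity and Equation (2),
$$\|(\mathbf x_{ab}h^{ab})\otimes\Lambda(\mathbf X)\|\le\gamma_{ab}\|\mathbf x_{ab}\|\|\mathbf X\|.$$
Summing over $J$ completes the proof. ∎
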